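# Strictly Causal State Information Can Create an Infinite-Slope Cooperation Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a memoryless multiple access channel whose i.i.d. state is known to the decoder. Strictly causal state information at the encoders does not increase sum-capacity when the encoders do not cooperate, nor when they cooperate fully. This work shows that it can nevertheless decide whether the gain from a cooperation facilitator has finite or infinite slope. We construct a finite-alphabet channel whose average-error sum-capacity gain, for fixed positive facilitator input rates and small total output rate $\delta$, is $\Theta(\delta)$ without encoder state information and $\Theta(\delta\log\frac1\delta)$ with strictly causal state information. If the encoders remember only their last $k$ states, the gain on this channel is $\Theta(\delta\min\{k+1,\log\frac1\delta\})$, uniformly in $k$. Its infinite slope therefore cannot be obtained from strategies that use a bounded number of recent states.

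## I. Introduction

A cooperation facilitator (CF) is a node that hears from both encoders of a multiple access channel (MAC) and replies over rate-limited links. Noorzad, Effros, and Langberg [2] show that for many MACs, sum-capacity has infinite slope at zero as a function of the CF output rate. For those MACs, the gain is at least of the order of the square root of that rate [3], and an explicit achievable coefficient appears in [4].

In [1], the same authors treat MACs with an i.i.d. state that is known to the decoder. They give a sufficient condition for infinite slope under each of several causality constraints on the encoders' state information. For strictly causal state information they reuse the condition for no state information, since the two capacity regions coincide in the absence of cooperation. The two sum-capacities also coincide under full cooperation, where the MAC is a point-to-point channel. One might therefore expect the two settings to have the same infinite-slope channels, so that a single sharpened condition would characterize both.

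This work shows that they do not. We give a finite MAC on which the slope is finite without encoder state information and infinite with strictly causal state information. We determine both gains up to constant factors, along with the gain for every intermediate amount of state memory (Section IV). The example limits improvements of [1] in two ways.

1. No valid sufficient condition for the no-state setting, however weak, captures all infinite-slope channels of the strictly causal setting.
2. The reduction used in [1] for causal state information does not repair this. That reduction regards Shannon strategies [5] as the inputs of a new MAC without encoder state. For our channel, the MAC formed from strictly causal strategies of any fixed length has finite slope, although the channel itself has infinite slope.

We are not aware of an earlier example in which strictly causal state information changes the finiteness of the slope when the decoder knows the state. The channel is designed for this purpose. Its constants are not optimized, and our bounds separate the two gains only at extremely small cooperation rates.

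Outdated state information is known to help in other settings. In the MACs of Lapidoth and Steinberg [6] and of Li, Simeone, and Yener [7], the encoders describe past states to a decoder that lacks them. Our decoder has nothing to learn about the state. Closer in spirit is the broadcast scheme of Maddah-Ali and Tse [8], in which past states tell the transmitter what has already been observed.

Several other ideas enter the construction. A symbol used with small probability costs only quadratically in output divergence, as in covert communication [9]. Correlations of the two inputs across time can cancel at the output; Yavas and Tan [10] use this to improve second-order rates of MACs without state or cooperation. One of our two upper bounds relies on wringing [11], [12], in a form close to that of Kosut [13].

## II. Model

### A. Preliminaries

Logarithms are to base two, and $[x]=\{1,\dots,\lfloor x\rfloor\}$. A *sign* is a $\{\pm1\}$-valued random variable. The *deficiency* of a vector $\xi$ of $d$ signs is $d-H(\xi)$, which is the divergence of its distribution from the uniform one. We use two standard facts.

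- The deficiency of a vector is at least the sum of the deficiencies of any disjoint subvectors.
- A sign with mean $v$ has deficiency at least $v^2/2$.

Throughout, $i\in\{1,2\}$ denotes one encoder and $j=3-i$ the other.

### B. Message Cooperation with State Memory

We use the message cooperation model of [1], without cost constraints. The states $S_t=(S_{1t},S_{2t})$ are i.i.d. and independent of the independent uniform messages $W_i\in[2^{nR_i}]$. Before transmission, encoder $i$ sends the CF a function of $W_i$ with values in $[2^{nC_{\rm in}^i}]$. From the two values it receives, the CF computes $Z_i\in[2^{nC_{\rm out}^i}]$ and sends it to encoder $i$. The CF never sees the state. The decoder observes $(S^n,Y^n)$, and the average error probability must vanish.

For $k\in\{0,1,2,\dots\}\cup\{\infty\}$, a code has *state memory* $k$ if $X_{it}$ is a function of $W_i$, $Z_i$, and the states $S_{it'}$ with $t-k\le t'<t$. Let $C_{[k]}(\mathbf C_{\rm in},\mathbf C_{\rm out})$ be the resulting sum-capacity. In the notation of [1], $C_{[0]}=C_0$ is the sum-capacity with no encoder state information, and $C_{[\infty]}=C_{T-1}$ is the sum-capacity with strictly causal state information. We write
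$$\delta=C_{\rm out}^1+C_{\rm out}^2,\qquad \theta=\min\{1,\ C_{\rm in}^1/5,\ C_{\rm in}^2/5\}.$$

### C. The Channel

The state $(S_1,S_2)$ is uniform on $\{0,1\}^2$. The input of encoder $i$ is $X_i=(A_i,K_i,L_i,G_i)$, where

- $A_i\in\{0,1\}$ is a *flag*,
- $K_i=(K_i',K_i'')\in\{\pm1\}^2$ is a *private key*,
- $L_i=(L_i',L_i'')\in\{\pm1\}^2$ is a *public key*, and
- $G_i\in\{\pm1\}$ is a *payload*.

The output $Y=(Y_1,Y_2)$ consists of four signs:
$$Y_i=\begin{cases}L_j&\text{if }S_j=1,\\ (V_i,\ G_iN_i)&\text{if }S_j=0.\end{cases}$$
Thus $S_j$ indicates whether the public key of encoder $j$ is exposed.

Given the input pair $x$, the signs $V_1,V_2,N_1,N_2$ are independent of each other and of the state. With $\gamma=2^{-11}$, their distributions are determined by $\Pr\{N_i=-1\mid x\}\le\frac12$ and
$$\mathbb E[V_i\mid x]=\frac{a_i+\langle k_i,l_j\rangle}{4},\qquad H(N_i\mid x)=\frac32-\gamma a_1a_2-H(V_i\mid x).\tag{1}$$
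Since $|\mathbb E[V_i\mid x]|\le 3/4$, we have $0.54\le H(V_i\mid x)\le1$. Hence the entropy prescribed for $N_i$ lies in $(0,1)$.

An *$n$-letter system* consists of a pair $U=(U_1,U_2)$ of finite random variables independent of $S^n$, together with inputs $X_{it}$ that are functions of $(U_i,S^{t-1})$. It has *memory* $k$ if the inputs at each time use only the preceding $k$ states. For such a system, define
$$J=I(U_1;U_2),\qquad \Phi=\sum_{t=1}^n\Pr\{A_{1t}=A_{2t}=1\},\qquad \Delta=4n-H(Y^n|S^n).$$
Because $S_t$ is independent of the inputs at time $t$, (1) gives $H(Y^n|S^n,U)=\frac32n-\gamma\Phi$. Therefore
$$I(U;Y^n|S^n)=\tfrac52n+\gamma\Phi-\Delta.\tag{2}$$

The encoders thus earn $\gamma$ whenever their flags are raised together, and they pay for any nonuniformity of the output. With flags equal to zero and all other input components i.i.d. uniform, $\Phi=\Delta=0$. So sum-rate $5/2$ is achievable without cooperation or encoder state information.

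## III. Coding Strategy

In our strategy, each encoder occasionally raises its flag for a whole block of $m$ channel uses. We call this a *burst*. Each encoder bursts with small probability $\mu$, and the CF makes simultaneous bursts a constant factor more likely than under independence. This costs $O(\mu^2)$ bits of cooperation per block and earns a reward of order $m\mu^2$.

The obstacle is $\Delta$. Bursts give every product of the observed signs $V_{it}$ a bias proportional to $\mu$, and the sum of the squared biases is exponential in $m$. We cancel all biases of degree two or more, to first order in $\mu$, by giving certain parities of $K_i$ and $L_j$ opposite biases of size $\sqrt\mu$. A parity of $L_j$ with such a large bias must never be exposed in full. Past states allow encoder $j$ to ensure this.

Fix $m\ge1$ and $0<\epsilon\le2^{-5m}$. Set
$$r=2/\gamma=2^{12},\qquad \mu=\frac{\sqrt{m\epsilon}}{2r}.$$
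Since $m\le2^m$,
$$2r\mu\le4^{-m}.\tag{3}$$

**Flags.** Let $B_1,B_2$ be Bernoulli$(\mu)$ with $\Pr\{B_1=B_2=1\}=r\mu^2$, which is possible by (3). Set $A_{it}=B_i$ for all $t\in[m]$.

**Keys.** For a key sequence $z=(z_t',z_t'')_{t\in[m]}$ and a set $E\subseteq[m]$ with $|E|\ge2$, define
$$\chi_E(z)=z''_{\max E}\prod_{t\in E\setminus\{\max E\}}z'_t.$$
For $\Lambda\subseteq[m]$, let $\mathcal F(\Lambda)$ be the family of sets $E\subseteq[m]$ with $|E|\ge2$ and $E\setminus\{\max E\}\subseteq\Lambda$. Put
$$f_\Lambda=\sum_{E\in\mathcal F(\Lambda)}\chi_E,\qquad \Lambda_i=\{t:S_{it}=0\}.$$
Given the states, the four key sequences are independent of each other and of $(B_1,B_2)$, with
$$\Pr\{K_i^m=z\}=4^{-m}\big(1+\sqrt\mu\,f_{[m]}(z)\big),\qquad \Pr\{L_i^m=z\}=4^{-m}\big(1-\sqrt\mu\,f_{\Lambda_i}(z)\big).\tag{4}$$
These are positive probability distributions, since $f_\Lambda$ sums to zero, $|f_\Lambda|<2^m$, and $\sqrt\mu\le2^{-m}$.

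**Payloads.** The payloads are fair signs, independent of each other and of the flags, keys, and states.

**Causality.** Summing (4) over $z_{t+1},\dots,z_m$ removes every term with $\max E>t$. The remaining terms depend on $\Lambda_i$ only through $\Lambda_i\cap[t-1]$. Encoder $i$ can therefore sample $L_{it}$ from $L_i^{t-1}$ and $S_i^{t-1}$.

A *strategy of length $m$* is a list of maps $\{0,1\}^{t-1}\to\mathcal X_i$, $t\in[m]$, from an encoder's past states to its current input. Drawing all of encoder $i$'s conditional choices in advance turns the procedure above into a random strategy $U_i$. It is a function of $B_i$ and private randomness, and it is independent of $S^m$.

**Outer code.** The *$m$-strategy MAC* has two strategies of length $m$ as inputs and $(S^m,Y^m)$ as output. It is a finite memoryless MAC without encoder state information. Every code for it is a code for our channel with state memory $m-1$. We apply to it the coordination code of [2], which adapts Marton's code [14], with input distribution that of $(U_1,U_2)$.

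This gives the following inner bound, which is proved in Subsection V-A.

**Lemma 1.** *Let $m\ge1$ and $0<\epsilon\le2^{-5m}$. For the channel of Subsection II-C, if $k\ge m-1$ and $\max\{C_{\rm out}^1,C_{\rm out}^2\}\ge\epsilon$, then*
$$C_{[k]}(\mathbf C_{\rm in},\mathbf C_{\rm out})\ge\tfrac52+2^{-26}\,\theta\,m\,\epsilon.$$

## IV. Main Result

**Theorem 2.** *Consider the channel of Subsection II-C. For every $k\in\{0,1,\dots\}\cup\{\infty\}$ and $\mathbf C_{\rm in}\in\mathbb R_{>0}^2$, we have $C_{[k]}(\mathbf C_{\rm in},\mathbf 0)=5/2$. If $0<\delta\le1/32$, then*
$$2^{-31}\theta\,\delta\min\Big\{k+1,\log\frac1\delta\Big\}\ \le\ C_{[k]}(\mathbf C_{\rm in},\mathbf C_{\rm out})-\frac52\ \le\ 2\delta\min\Big\{k+1,\log\frac1\delta\Big\}.$$
*The upper bound holds even if each encoder sees both components of the preceding $k$ states.*

**Corollary 3.** *For this channel, fix $\mathbf C_{\rm in},\mathbf v\in\mathbb R^2_{>0}$. As $h\to0^+$,*
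$$C_0(\mathbf C_{\rm in},h\mathbf v)-C_0(\mathbf C_{\rm in},\mathbf 0)=\Theta(h),$$
$$C_{T-1}(\mathbf C_{\rm in},h\mathbf v)-C_{T-1}(\mathbf C_{\rm in},\mathbf 0)=\Theta\big(h\log\tfrac1h\big).$$
*Moreover, for every fixed $m$, the sum-capacity of the $m$-strategy MAC has finite slope at $\mathbf C_{\rm out}=\mathbf 0$.*

By [1, Theorem 6], every MAC in the class $\mathcal C_0=\mathcal C_{T-1}$ defined there has infinite slope without encoder state information. Our channel therefore lies outside that class.

The main step in the converse is to show that without state information, no choice of keys hides the flags, at any blocklength.

**Lemma 4.** *Every $n$-letter system with memory $0$ satisfies $\Phi\le1152\,(\Delta+J)$.*

With unlimited memory, a weaker statement survives: the encoders cannot hide the probability that an individual flag is raised.

**Lemma 5.** *For any $n$-letter system, let $\alpha_{it}=\Pr\{A_{it}=1\mid S^{t-1}\}$. Then for $i\in\{1,2\}$,*
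$$\sum_{t=1}^n\mathbb E[\alpha_{it}^2]\le144\,(\Delta+J).$$

The lemmas are proved in Subsections V-B and V-C. The theorem and corollary are proved in Subsection V-D.

## V. Proofs

### A. Proof of Lemma 1

The strategies of Section III form an $m$-letter system with $\Phi=mr\mu^2$. We bound its $J$ and $\Delta$ using the inequality $D\le2\chi^2$ between relative entropy and $\chi^2$-divergence. First, by data processing and $\mu\le1/4$,
$$J\le I(B_1;B_2)\le2\Big(\frac{(r-1)\mu}{1-\mu}\Big)^2\le4r^2\mu^2=m\epsilon.\tag{5}$$

To bound $\Delta$, fix $S^m=s^m$. By Parseval's identity, the $\chi^2$-divergence of $Y^m$ from the uniform distribution is the sum of the squared means of all nonconstant multilinear monomials in its $4m$ signs. We compute these means.

**One half of the output.** Condition also on $(B_1,B_2)$, and write $b=B_i$. A monomial in $Y_i^m$ that contains some $G_{it}N_{it}$ has mean zero. Every other monomial has the form $\psi(L_j^m)\prod_{t\in E}V_{it}$, where $E\subseteq\Lambda_j$ and $\psi$ is a monomial involving only times outside $\Lambda_j$. By (1), its mean is
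$$4^{-|E|}\,\mathbb E\Big[\psi(L_j^m)\prod_{t\in E}\big(b+K'_{it}L'_{jt}+K''_{it}L''_{jt}\big)\Big]
=4^{-|E|}\sum_{F\subseteq E}b^{|E\setminus F|}\sum_{\varphi}\mathbb E[\varphi(K_i^m)]\,\mathbb E[(\varphi\psi)(L_j^m)].\tag{6}$$
Here $0^0=1$, and $\varphi$ ranges over the monomials with exactly one factor at each time in $F$ and no other factors.

By (4), $\mathbb E[\varphi(K_i^m)]$ equals $1$ if $\varphi=1$, equals $\sqrt\mu$ if $|F|\ge2$ and $\varphi=\chi_F$, and is zero otherwise.

Suppose $\psi\ne1$. Then $\mathbb E[(\varphi\psi)(L_j^m)]$ is nonzero only if $\varphi\psi=\chi_{F'}$ for some $F'\in\mathcal F(\Lambda_j)$. Only the last factor of $\chi_{F'}$ can lie outside $\Lambda_j$. So $\psi$ is that factor, and $\varphi$ is a nonempty product of single-primed factors. But then $\mathbb E[\varphi(K_i^m)]=0$. Hence (6) vanishes whenever $\psi\neq1$.

Suppose $\psi=1$. Every $F\subseteq E$ with $|F|\ge2$ belongs to $\mathcal F(\Lambda_j)$, so its inner sum in (6) is $-\mu$. Thus (6) equals $4^{-|E|}c_b(E)$, where, with $\nu(E)=2^{|E|}-|E|-1$,
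$$c_b(E)=\begin{cases}1&E=\varnothing,\\ b&|E|=1,\\ -\mu&|E|\ge2,\ b=0,\\ 1-\mu\,\nu(E)&|E|\ge2,\ b=1.\end{cases}$$
In particular, $|c_b(E)|\le b+\mu$ for nonempty $E$.

**The whole output.** Given $s^m$ and $(B_1,B_2)$, the halves $Y_1^m$ and $Y_2^m$ are independent. After averaging over $(B_1,B_2)$, the only means that can be nonzero are therefore
$$\hat p(E_1,E_2)=4^{-|E_1|-|E_2|}\,\mathbb E\big[c_{B_1}(E_1)\,c_{B_2}(E_2)\big],\qquad E_1\subseteq\Lambda_2,\ E_2\subseteq\Lambda_1.$$
For nonconstant monomials there are three cases.

1. If $|E_1|+|E_2|=1$, then $\hat p=\mu/4$. There are at most $2m$ such pairs.
2. If one set is empty and the other, $E$, has at least two elements, then the terms of first order in $\mu$ cancel:
$$\hat p=4^{-|E|}\big[-(1-\mu)\mu+\mu(1-\mu\,\nu(E))\big]=4^{-|E|}\mu^2(1-\nu(E)).$$
Hence $|\hat p|\le\mu^2$.
3. If both sets are nonempty, then $|\hat p|\le\mathbb E[(B_1+\mu)(B_2+\mu)]=(r+3)\mu^2$.

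There are at most $4^m$ pairs in all, and $r+3\le2r$. By (3), the $\chi^2$-divergence is at most
$$\frac{m\mu^2}{8}+4^m(2r\mu^2)^2\le\Big(\frac m8+4^{-m}\Big)\mu^2\le\frac{m\mu^2}{2}.$$
This holds for every $s^m$, so $\Delta\le m\mu^2$. Since $\gamma r=2$, (2) gives
$$\frac1mI(U;S^m,Y^m)\ge\frac52+\mu^2=\frac52+2^{-26}m\epsilon.\tag{7}$$

**Coding.** We use the following inner bound from [2], in the form given by [3, Lemma VI.2] (arXiv numbering). Consider a finite memoryless MAC without state, and suppose both CF input capacities exceed $\max_{p(x_1,x_2)}I(X_1,X_2;Y)$. Then for every input distribution with $I(X_1;X_2)\le C^1_{\rm out}+C^2_{\rm out}$, the sum-capacity is at least
$$I(X_1,X_2;Y)-\min\{C^1_{\rm out},C^2_{\rm out}\}.$$

Apply this to the $m$-strategy MAC, whose input–output mutual information never exceeds $4m$. Take input capacities $(5m,5m)$ and output capacities $(m\epsilon,0)$ or $(0,m\epsilon)$. By (5), the sum-rate in (7) is achievable on our channel with input capacities $(5,5)$ and a single output link of capacity $\epsilon$.

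Finally, as in [1, Lemma 1], use this code for a fraction $\theta$ of the time and a noncooperative code of sum-rate $5/2$ for the rest. ∎

### B. Proof of Lemma 4

We first bound the overlap of two random binary vectors whose noisy observations look uniform. The bound must be linear in the overlap; the quadratic bound obtained from Pinsker's inequality would not suffice.

For $a\in\{0,1\}^n$, let $Q_a$ be the distribution of $n$ independent signs with means $a_t/8$. In particular, $Q_0$ is uniform.

**Lemma 6.** *Let $A,B$ be jointly distributed on $\{0,1\}^n\times\{0,1\}^n$. Let $P_1,P_2$ be channels from $\{0,1\}^n$ to $\{\pm1\}^n$, with output distributions $\bar P_1,\bar P_2$ under inputs $A,B$, respectively. Define*
$$d=D(\bar P_1\|Q_0)+D(\bar P_2\|Q_0),\qquad e=\mathbb E\,D\big(P_1(\cdot|A)\|Q_A\big)+\mathbb E\,D\big(P_2(\cdot|B)\|Q_B\big).$$
*Then $\mathbb E\langle A,B\rangle\le288\,\big(2I(A;B)+d+e\big)$.*

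*Proof.* Pass $A$ and $B$ independently through their channels. Form $V\in\{\pm1\}^n$ by taking each coordinate from one of the two outputs according to an independent fair coin. This merging operation maps $Q_a\times Q_b$ to the distribution $R_{ab}$ of independent signs with means $\eta(a_t+b_t)$, where $\eta=1/16$.

The two channel outputs have mutual information at most $I(A;B)$. Data processing therefore gives
$$D(P_V\|R_{00})\le I(A;B)+d,\qquad \mathbb E\,D(P_{V|A,B}\|R_{AB})\le e.\tag{8}$$

Since $I(B;V)\le I(A;B)+I(B;V|A)$, we have
$$I(A,B;V)\le I(A;B)+I(A;V|B)+I(B;V|A).\tag{9}$$
Write $P=P_{V|A,B}(V|A,B)$. Then
$$I(A,B;V)=\mathbb E\log\frac{P}{R_{00}(V)}-D(P_V\|R_{00}),$$
$$I(A;V|B)\le\mathbb E\log\frac{P}{R_{0B}(V)},\qquad I(B;V|A)\le\mathbb E\log\frac{P}{R_{A0}(V)}.$$
Substitute these into (9), rearrange, and add $\mathbb E\log\big(P/R_{AB}(V)\big)$ to both sides. With (8), this gives
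$$\mathbb E\log\frac{R_{A0}(V)\,R_{0B}(V)}{R_{00}(V)\,R_{AB}(V)}\le2I(A;B)+d+e.\tag{10}$$

The ratio in (10) is a product over coordinates of terms
$$\frac{(1+\eta av)(1+\eta bv)}{1+\eta(a+b)v}=1+\frac{\eta^2ab}{1+\eta(a+b)v}\ge1+\frac{ab}{288},$$
where the inequality holds for both values of the sign $v$. Since $\log(1+x)\ge x$ on $[0,1]$, the left side of (10) is at least $\mathbb E\langle A,B\rangle/288$. ∎

Now consider a system with memory $0$, so that the input sequences are independent of $S^n$. Let $\tilde V_{it}=V_{it}$ when $S_{jt}=0$, and let $\tilde V_{it}$ be a fresh fair sign otherwise. We apply Lemma 6 with $A=A_1^n$, $B=A_2^n$, and $P_i$ the conditional distribution of $\tilde V_i^n$ given $A_i^n$. Note that $I(A;B)\le J$.

**Bound on $d$.** The vector $\tilde V_i^n$ is a randomized function of $(S^n,Y^n)$. It would be uniform if $Y^n$ were uniform given $S^n$. By data processing, $D(\bar P_i\|Q_0)\le\Delta$, so $d\le2\Delta$.

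**Bound on $e$.** Let $\Lambda=\{t:S_{jt}=0\}$. The vector $\tilde V_i^n$ is generated from $(\Lambda,X_i^n,L_{j\Lambda})$ by a fixed random map. If $L_{j\Lambda}$ were uniform given $(\Lambda,X_i^n)$, the key term in (1) would average to zero independently at each time. Since $\Lambda$ is a uniformly random set independent of $X_i^n$, the distribution of $\tilde V_i^n$ given $A_i^n=a$ would then be $Q_a$. Hence, by data processing,
$$\mathbb E\,D\big(P_i(\cdot|A_i^n)\|Q_{A_i^n}\big)\le2^{-n}\sum_{E\subseteq[n]}\big(2|E|-H(L_{jE}|X_i^n)\big)\le J+2^{-n}\sum_{E\subseteq[n]}\big(2|E|-H(L_{jE})\big).$$
The set of times at which $L_j$ is exposed is also uniformly random and independent of the inputs. The last average is therefore the average deficiency of the exposed part of $Y_i^n$ given $S^n$, and is at most $\Delta$. Thus $e\le2(\Delta+J)$.

Lemma 6 now gives $\Phi\le288\,(4\Delta+4J)$. ∎

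The comparison between exposed and unexposed times is the step that the strategy of Section III evades.

### C. Proof of Lemma 5

Define
$$\kappa_t=\mathbb E\big[\langle K_{it},L_{jt}\rangle\mid S^{t-1}\big],\qquad v_t=\frac{\alpha_{it}+\kappa_t}{4},\qquad \lambda_t=\mathbb E[L_{jt}\mid U_i,S^{t-1}]\in\mathbb R^2.$$
These conditional expectations do not change if $S^{t-1}$ is replaced by $S^n$. Let $\Delta(s^n)$ be the deficiency of $Y^n$ given $S^n=s^n$.

When $s_{jt}=0$, the output sign $V_{it}$ has conditional mean $v_t$. Hence
$$\Delta(s^n)\ge\frac12\sum_{t:\,s_{jt}=0}v_t^2.$$
Since $S_{jt}$ is a fair bit independent of $v_t$, averaging gives
$$\sum_t\mathbb E[v_t^2]\le4\Delta.\tag{11}$$

Next fix $s^n$, and let $E=\{t:s_{jt}=1\}$. Then $L_{jE}$ is both a subvector of $Y^n$ and a function of $U_j$. Therefore
$$\frac12\sum_{t\in E}\mathbb E\big[\|\lambda_t\|^2\mid s^{t-1}\big]\le2|E|-H(L_{jE}\mid U_i,S^n=s^n)\le\Delta(s^n)+J.$$
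Averaging as before gives $\sum_t\mathbb E\|\lambda_t\|^2\le4(\Delta+J)$.

Since $K_{it}$ is a function of $(U_i,S^{t-1})$, we have $\kappa_t=\mathbb E[\langle K_{it},\lambda_t\rangle\mid S^{t-1}]$. As $\|K_{it}\|^2=2$, the Cauchy–Schwarz inequality gives
$$\sum_t\mathbb E[\kappa_t^2]\le8(\Delta+J).\tag{12}$$
The lemma follows from (11), (12), and $\alpha_{it}^2=(4v_t-\kappa_t)^2\le32v_t^2+2\kappa_t^2$. ∎

### D. Proofs of Theorem 2 and Corollary 3

We need a wringing lemma. Its conclusion on rectangles is of the kind used by Kosut [13], and its proof follows Nair's convex envelope description of hypercontractivity [15].

**Lemma 7.** *For every pair $U=(U_1,U_2)$ of finite random variables and every $\rho>0$, there is a finite random variable $\Omega$, jointly distributed with $U$, such that*
$$I(U_1;U_2|\Omega)+\rho\,I(\Omega;U)\le I(U_1;U_2),\tag{13}$$
*and such that every conditional distribution $P=P_{U|\Omega=\omega}$, with marginals $P_1,P_2$, satisfies*
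$$P(\mathcal E_1\times\mathcal E_2)^{1+\rho}\le P_1(\mathcal E_1)P_2(\mathcal E_2)\quad\text{for all sets }\mathcal E_1,\mathcal E_2.\tag{14}$$

*Proof.* Let $\Psi(P)=H(P_1)+H(P_2)-(1+\rho)H(P)$. Among all finite mixtures $\sum_\omega p(\omega)P_\omega$ equal to the distribution of $U$, choose one that minimizes $\sum_\omega p(\omega)\Psi(P_\omega)$. A minimizer exists because the convex hull of the graph of $\Psi$ is compact. Comparison with the trivial mixture gives (13).

Fix a component $P$ of positive weight. For $P'\ll P$, define
$$\beta(P')=(1+\rho)D(P'\|P)-D(P'_1\|P_1)-D(P'_2\|P_2).$$
Then $\beta-\Psi$ is linear and $\beta(P)=0$. For small $x>0$, write $P=xP'+(1-x)P''$. Minimality gives $x\beta(P')+(1-x)\beta(P'')\ge0$. Since $\beta(P'')=O(x^2)$, it follows that $\beta(P')\ge0$.

If $P(\mathcal E_1\times\mathcal E_2)>0$, let $P'$ be $P$ conditioned on this rectangle. Then $D(P'\|P)=-\log P(\mathcal E_1\times\mathcal E_2)$ and $D(P_i'\|P_i)\ge-\log P_i(\mathcal E_i)$. This proves (14). ∎

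Given a code, set $U_i=(W_i,Z_i)$. This defines an $n$-letter system, even if each encoder sees both components of the past states. Since the messages are independent,
$$J\le H(Z_1)+H(Z_2)\le n\delta.$$
For a sequence of codes with vanishing error, Fano's inequality gives
$$n(R_1+R_2)\le I(U;Y^n|S^n)+o(n).\tag{15}$$

**Upper bound for finite $k$.** Partition $[n]$ into residue classes modulo $k+1$. The inputs at times in a class $E$ do not depend on the states at times in $E$. So once the states outside $E$ are fixed, the channel uses in $E$ form an $|E|$-letter system with memory $0$ and the same $J$. Applying Lemma 4 and averaging over the fixed states,
$$\sum_{t\in E}\Pr\{A_{1t}=A_{2t}=1\}\le1152\,\big(4|E|-H(Y_E|S^n)+J\big).$$
Summing over the classes and using subadditivity of entropy gives $\Phi\le1152\,(\Delta+(k+1)J)$. Since $1152\gamma<1$, (2) and (15) yield
$$C_{[k]}(\mathbf C_{\rm in},\mathbf C_{\rm out})\le\tfrac52+(k+1)\delta.\tag{16}$$

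**Upper bound for all $k$.** Let $0<\delta\le1/32$ and $\rho=1/\log(1/\delta)\le1$. Generate $\Omega$ from $U$ as in Lemma 7, independently of the states and the channel noise. Conditioning on $\Omega=\omega$ gives an $n$-letter system, with parameters $J_\omega,\Phi_\omega,\Delta_\omega$.

In this system, let $p_t=\Pr\{A_{1t}=A_{2t}=1\mid S^{t-1}\}$. For fixed $s^{t-1}$, the event in question is a rectangle in $(U_1,U_2)$, so (14) gives $p_t^{1+\rho}\le\alpha_{1t}\alpha_{2t}$. If $p_t>\delta$, then $p_t^{-\rho}\le\delta^{-\rho}=2$. In all cases, therefore,
$$p_t\le\delta+2\alpha_{1t}\alpha_{2t}\le\delta+\alpha_{1t}^2+\alpha_{2t}^2.$$
Lemma 5 gives $\Phi_\omega\le n\delta+288(\Delta_\omega+J_\omega)$, and hence $\gamma\Phi_\omega-\Delta_\omega\le n\delta+J_\omega$. By (2) and (13),
$$\begin{aligned}I(U;Y^n|S^n)&\le I(\Omega;U)+I(U;Y^n|S^n,\Omega)\\&\le\tfrac52n+n\delta+I(\Omega;U)+I(U_1;U_2|\Omega)\\&\le\tfrac52n+n\delta+J/\rho.\end{aligned}$$
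With (15), this yields
$$C_{[k]}(\mathbf C_{\rm in},\mathbf C_{\rm out})\le\tfrac52+\delta+\delta\log\tfrac1\delta.\tag{17}$$

Bounds (16) and (17) give the upper bound of Theorem 2. Sum-capacity is monotone in $\mathbf C_{\rm out}$, so letting $\delta\to0$ in (17) shows that $C_{[k]}(\mathbf C_{\rm in},\mathbf 0)\le5/2$. The matching achievability was noted in Subsection II-C.

**Lower bound.** Apply Lemma 1 with
$$\epsilon=\frac\delta2,\qquad m=\min\Big\{k+1,\ \Big\lfloor\frac15\log\frac1\delta\Big\rfloor\Big\}.$$
Since $\delta\le1/32$, we have $m\ge1$ and $m\ge\frac1{10}\min\{k+1,\log\frac1\delta\}$. Also $\epsilon\le2^{-5m}$, and one output link has capacity at least $\epsilon$. The gain is thus at least $2^{-27}\theta m\delta$, which completes the proof of Theorem 2.

**The corollary.** Its two estimates are the cases $k=0$ and $k=\infty$ of the theorem. The $m$-strategy MAC achieves sum-rate $5m/2$ without cooperation, and its codes are codes for our channel with state memory $m-1$. By (16), its gain is at most $m$ times its total CF output rate. ∎

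## VI. Conclusion

Past states of an i.i.d. sequence do not predict the channel, and in the setting of [1] they tell the decoder nothing new. They do tell each encoder which of its past symbols the decoder has seen. On the channel constructed here, this knowledge lets the encoders hide long, rare bursts that a CF can align cheaply. The slope of the cooperation gain is of order $k+1$ when $k$ states are remembered, and the gain is of order $\delta\log\frac1\delta$ when all are.

A characterization of infinite slope must therefore treat strictly causal state information separately from no state information. We do not know whether some finite MAC has a linear gain without encoder state information and a gain of order larger than $\delta\log\frac1\delta$ with strictly causal state information. Our CF sees only the messages, so the question in [1] about causal and strictly causal *state* cooperation is not settled here.
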